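\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2.1cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\def\EE{\mathbb E}\def\RR{\mathbb R}\def\FF{\mathbb F}
\def\cA{\mathcal A}\def\cS{\mathcal S}\def\cQ{\mathcal Q}\def\cF{\mathcal F}
\def\cP{\mathcal P}\def\cD{\mathcal D}\def\cN{\mathcal N}
\def\cX{\mathcal X}\def\cY{\mathcal Y}
\def\OPT{\textsc{Opt}}
\newcommand{\poly}{\operatorname{poly}}

\title{A Discrete Optimization Problem with a PTAS\\
whose Tractable Relaxations All Have Exponential Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many reductions in discrete optimization require an approximation algorithm that verifies the integrality gap of an efficiently solvable relaxation. We show that a problem can be very well approximable and have no such algorithm. Under standard cryptographic assumptions, there is a binary covering problem in NPO that has a PTAS for all non-negative linear objectives, while every relaxation of it whose optimal value can be estimated in polynomial time has integrality gap $2^{n^{\Omega(1)}}$. The size and the type of the relaxation are not restricted. Injective one-way functions alone give a promise problem with the same properties. The statement is false with an FPTAS in place of the PTAS.
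\end{abstract}

\section{Introduction}

An approximation algorithm is especially useful when its guarantee is relative to a convex relaxation. Carr and Vempala~\cite{CV02} showed that such an algorithm decomposes any fractional solution, after scaling, into integral ones. This yields truthful mechanisms~\cite{LS11} and rounding procedures that ignore the objective~\cite{FFT16}. Elbassioni~\cite{E19} used it to reduce objective-robust problems to their nominal versions. Six of the seven reductions summarized in~\cite{E19} assume an \emph{integrality gap verifier} for a relaxation, and only one is stated for an arbitrary approximation algorithm.

It is natural to ask whether this assumption is a restriction at all. The relaxation may be any convex set that we can optimize over, possibly with exponentially many constraints, and it may be designed with full knowledge of the approximation algorithm. Does every problem that can be approximated for all non-negative objectives have \emph{some} tractable relaxation with a comparable gap? We give a negative answer, with approximation ratio $1+\epsilon$ on one side and an exponential gap on the other.

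\subsection{Relaxations and Integrality Gap Verifiers}

A \emph{binary covering problem} consists of a set of strings, called instances, and for each instance $I$ a non-empty set $\cS=\cS(I)\subseteq\{0,1\}^n$, with $n\le|I|$, that is closed under increasing coordinates. We identify binary vectors with subsets of $[n]$. A \emph{relaxation} assigns to each instance a set $\cQ=\cQ(I)$ with $\cS\subseteq\cQ\subseteq\RR_+^n$. For $c\in\RR_+^n$, we write
\[
\OPT_I(c)=\min_{x\in\cS}c^Tx,\qquad\qquad z_I(c)=\inf_{x\in\cQ}c^Tx .
\]
The \emph{integrality gap} on $I$ is the least $\Gamma\in[1,\infty]$ such that $z_I(c)\ge\OPT_I(c)/\Gamma$ for all $c\in\RR_+^n$. An \emph{$\alpha$-integrality gap verifier} is a polytime algorithm that maps $c\in\RR_+^n$ and $x\in\cQ$ to some $\widehat x\in\cS$ with $c^T\widehat x\le\alpha\,c^Tx$. If one exists, even a randomized one with this guarantee in expectation, then the gap is at most $\alpha$.

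Since we prove a lower bound, we use a weak notion of solving a relaxation.

\begin{definition}\label{d-tract}
A relaxation is \emph{tractable} if there is a randomized, possibly non-uniform, algorithm that, given an instance $I$, a rational $c\ge0$ and $\xi>0$, runs in time polynomial in the input length and $1/\xi$, and with probability at least $2/3$ returns a number $\widehat z$ with $|\widehat z-z_I(c)|\le\xi z_I(c)+2^{-n}$.
\end{definition}

This covers linear and semidefinite relaxations solvable in polynomial time, with or without auxiliary variables. It also covers relaxations of any size that are solved through a separation oracle~\cite{GLS93} or by a fully polynomial approximation scheme. We shall use only that $z_I$ is monotone, positively homogeneous and concave.

\subsection{Examples}

The greedy algorithm for \textsc{SetCover} does not mention an LP, but it verifies a logarithmic gap for the standard one~\cite{C79}. For some classes of algorithms a relaxation comes automatically. If a problem can be solved exactly for all $c\ge0$, then $\operatorname{conv}(\cS)+\RR_+^n$ has gap $1$ and a polytime separation oracle~\cite{GLS93}. If the problem has an FPTAS, the same relaxation is still tractable in the sense of Definition~\ref{d-tract}. Problems with a PTAS are the next case.

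\subsection{Assumptions}

Some hardness assumption is needed, since $\operatorname{conv}(\cS)$ is tractable for every problem in NPO if $\mathrm{NP}\subseteq\mathrm{P/poly}$. Let $\lambda$ be the security parameter. We write $X\approx X'$ if circuits of size $\poly(\lambda)$ distinguish $X$ from $X'$ only with negligible (that is, $\lambda^{-\omega(1)}$) advantage.
\begin{itemize}
\item[(A1)] There is an injective one-way function, secure against polynomial-size circuits.
\item[(A2)] NP has non-interactive witness-indistinguishable proofs. That is, for every NP relation there are a randomized polytime prover and a deterministic polytime verifier such that a proof computed from a witness is always accepted, no proof of a false statement is accepted, and proofs computed from two witnesses for the same statement are indistinguishable.
\end{itemize}
Assumption (A2) follows, for instance, from the decisional linear assumption in bilinear groups~\cite{GOS12}. We use it only to make the instances recognizable in polynomial time.

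\begin{fact}[\cite{B81,GL89,HILL99}]\label{f-crypto}
Under (A1), the following polytime computable objects exist for even $\lambda$:
\begin{itemize}
\item[(i)] an injective function $f$ and a predicate $h$ on $\{0,1\}^\lambda$ such that $(f(k),h(k))\approx(f(k),e)$, for a uniform $k$ and an independent uniform bit $e$;
\item[(ii)] a commitment scheme for strings in which a commitment determines both the message and the coins, while commitments to any two messages of equal length are indistinguishable (commit to each bit $b$ by $(f(r),h(r)\oplus b)$, with fresh coins $r$);
\item[(iii)] a pseudorandom generator $G$ with $\lambda$-bit seeds and any polynomial output length.
\end{itemize}
\end{fact}

\subsection{Summary of Main Results}

\begin{theorem}\label{t-main}
Assume (A1). There are a binary covering problem $\Pi$ and a constant $\gamma>0$ such that:
\begin{itemize}
\item[(i)] $\Pi$ has a deterministic PTAS for all non-negative objectives, and membership in $\cS(I)$ can be decided in polynomial time;
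\item[(ii)] every tractable relaxation of $\Pi$ has integrality gap at least $2^{|I|^\gamma}$ on infinitely many instances $I$;
\item[(iii)] the set of instances is in NP. If (A2) also holds, it can be taken to be in P, so that $\Pi$ is in NPO.
\end{itemize}
\end{theorem}

Thus no tractable relaxation of $\Pi$ has an integrality gap verifier with ratio below $2^{|I|^\gamma}$. The theorem is in the ordinary model of computation: the algorithm solving the relaxation reads the entire instance and may use the code of the PTAS in any way. Table~\ref{tab1} compares it with the positive cases.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Available algorithm & Assumption & Best gap of a tractable relaxation\\
\hline\hline
exact, or FPTAS & none & $1$, for every problem (folklore)\\\hline
PTAS & (A1) & $2^{n^{\Omega(1)}}$, for a promise problem\\\hline
PTAS & (A1), (A2) & $2^{n^{\Omega(1)}}$, for a problem in NPO\\\hline
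\end{tabular}
\caption{Approximability versus integrality gap.}\label{tab1}
\end{table}

In Section~\ref{s-sim} we add a complementary observation, based on known techniques. During a \emph{single run} of a reduction, any $\alpha$-approximation algorithm can imitate a relaxation with an $\alpha$-verifier. So the reductions of~\cite{E19} that use a general verifier can still be applied to problems such as $\Pi$. What $\Pi$ lacks is one relaxation that stays the same across independent runs, which is the kind of consistency used in~\cite{LS11}.

The problem $\Pi$ is artificial and our $\gamma$ is small. We do not know whether a classical problem exhibits such a separation.

\subsection{Some Related Work}

Feige and Jozeph~\cite{FJ15} proved a conditional separation in the opposite direction: there are LP relaxations whose integrality gap no efficient rounding can match. Lower bounds on extended formulations, such as~\cite{LRS15,R17}, are unconditional, but concern only the size of the formulation. They do not exclude a tractable relaxation, as the matching polytope shows.

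The closest results we know of are in mechanism design, where optimizing exactly over a fixed range plays the role of solving a relaxation. Chawla, Immorlica and Lucier~\cite{CIL12} ruled out black-box transformations to truthful mechanisms under general feasibility constraints, and Pass and Seth~\cite{PS14} used cryptography to extend this to transformations that are given the constraint. Gergatsouli, Lucier and Tzamos~\cite{GLT19} proved oracle lower bounds for downward-closed constraints, with expected welfare as the benchmark. Dughmi and Vondr\'ak~\cite{DuV11}, and then Dobzinski and Vondr\'ak~\cite{DoV12b} for succinct inputs, separated approximation from truthfulness for submodular objectives. The losses in these results are polynomial, and they do not concern relaxations of covering problems.

We borrow from~\cite{DuV11} the idea of compounding a small loss over many levels, and from~\cite{DoV12a} the use of list-decodable codes to hide a partition in an explicit instance (see also~\cite{JW99}). We also use Shamir's secret sharing~\cite{S79} and the doubling trick of Naor and Yung~\cite{NY90}.

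\medskip
\noindent{\bf Outline of the techniques.}
A solution must buy a large fraction of each of the $m$ parts of a \emph{window} of unit-cost elements. By concavity, making a random part free multiplies the value of any relaxation by at most $1-1/m$ on average. We then form a second window, in which the free part is replaced by fresh unit-cost elements. The optimum now appears to be almost what it was before, because the cheaper solutions that use the first window are hidden. An approximation algorithm can afford to miss them, but a relaxation has to contain them. Each instance has only two windows. However, the second window of instance $j$ is indistinguishable from the first window of instance $j+1$, so the losses of a tractable relaxation multiply over polynomially many values of $j$.

The main difficulty is to do the hiding in an instance that everyone can read. Costs only decrease from the first window to the second, so an algorithm must \emph{lose} access to the first window when \emph{more} elements become cheap. At all intermediate costs, it must have access to at least one window. We let the cheap coordinates spell out tokens, which are grouped in blocks. The key to the first window is determined by a random half of one block. When the whole block is cheap, this half can no longer be identified. On the other hand, a single token beyond the half already releases the key to the second window, by threshold secret sharing.

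\section{The Covering Problem}\label{s-problem}

Let $\lambda\ge4$ be a power of two, and set
\[
m:=\lambda,\qquad K:=\lambda^2,\qquad q:=2^{13}\lambda^{10},\qquad w:=q^2,\qquad s:=\frac{w}{4K},\qquad t_\ell:=w-2s\ell\quad(0\le\ell\le K).
\]
All these numbers are integers, and $s<w/2\le t_\ell\le w$. The ground set consists of a set $U$ of $(K+m)w$ \emph{window coordinates} and of the \emph{token coordinates} introduced in Section~\ref{s-tokens}.

\subsection{Windows with a Hidden Partition}

Let $H:=\FF_2^{\log_2m}$, let $\psi:\FF_q\to H$ be a fixed $\FF_2$-linear surjection, and let $\Omega:=\FF_q\times\FF_q\times H$. For $k\in\{0,1\}^\lambda$, let $p_k$ be the polynomial over $\FF_q$ of degree less than $\lambda$ whose coefficients are the bits of $k$. The sets
\[
\Omega_{k,a}:=\big\{\big(u,v,\psi(v\,p_k(u))+a\big):~u,v\in\FF_q\big\},\qquad a\in H,
\]
partition $\Omega$ into $m$ classes of size $w$. We first show that any set that is unbalanced with respect to this partition reveals $k$. This is the usual decoding argument for a Reed--Solomon code concatenated with a Hadamard code (cf.~\cite{STV01}).

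\begin{fact}[\cite{GS99}]\label{f-gs}
Given at most $N$ points of $\FF_q^2$, one can list, in deterministic time $\poly(N,q)$, all polynomials of degree at most $d$ whose graph contains more than $\sqrt{dN}$ of the points.
\end{fact}

\begin{lemma}\label{l-decode}
Given $Y\subseteq\Omega$, one can compute in time $\poly(\lambda)$ a list containing every $k$ such that $\big||Y\cap\Omega_{k,a}|-|Y|/m\big|\ge s$ for some $a\in H$.
\end{lemma}
\begin{proof}
Fix $a\in H$ and put $\eta:=1/(4K)$, so that $s=\eta q^2$. For $r\in\FF_q$, define $\chi_r:\FF_q\times H\to\RR$ by $\chi_r(v,b):=\mathbf 1[b=\psi(vr)+a]-1/m$. Then
\[
\langle\chi_r,\chi_{r'}\rangle=\sum_{v\in\FF_q}\Big(\mathbf 1[\psi(v(r-r'))=0]-\frac1m\Big),
\]
so these functions are orthogonal and have squared norm at most $q$. Let $Y_u:=\{(v,b):(u,v,b)\in Y\}$ and $\Delta_u(r):=\langle\mathbf 1_{Y_u},\chi_r\rangle$. We have $|\Delta_u(r)|\le q$, and Bessel's inequality gives $\sum_r\Delta_u(r)^2\le q|Y_u|\le mq^2$. Mark the point $(u,r)$ if $|\Delta_u(r)|\ge\eta q/2$. At most $N:=4mq/\eta^2$ points are marked.

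Now $|Y\cap\Omega_{k,a}|-|Y|/m=\sum_u\Delta_u(p_k(u))$. If this is at least $\eta q^2$ in absolute value, then the graph of $p_k$ contains at least $\eta q/2$ marked points. Since $q>16\lambda m/\eta^4=2^{12}\lambda^{10}$, we have $\eta q/2>\sqrt{\lambda N}$, and Fact~\ref{f-gs} applies. Repeat this for every $a$.
\end{proof}

Let $\cP$ be a collection of $m$ disjoint $w$-subsets of $U$, called parts. A set $X\subseteq U$ \emph{fills $\cP$ at level $\ell$} if it has at least $t_\ell-s$ elements in every part and at least $mt_\ell$ elements in their union.

\begin{definition}\label{d-card}
A \emph{card} is a tuple $(\varphi,D,y,e)$, where $\varphi:\Omega\to U$ is injective, $D$ is a $w$-subset of $U$ disjoint from the \emph{window} $W:=\varphi(\Omega)$, $y$ is a string of the output length of $f$, and $e$ is a bit. At level $\ell\in[K]$, the card defines a family $\cF$ of subsets of $U$ as follows.
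\begin{itemize}
\item If $y$ has no preimage under $f$, then $\cF:=\{X:|X\cap W|\ge mt_\ell\}$.
\item If $y=f(k)$, let $P_a:=\varphi(\Omega_{k,a})$, $\cP:=\{P_a:a\in H\}$ and $\cP^-:=\{D\}\cup\{P_a:a\ne0\}$. Then $\cF$ consists of the sets that fill $\cP$ at level $\ell$ and, in case $e\ne h(k)$, also the sets that fill $\cP^-$ at level $\ell-1$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l-card}
Given a card, a level $\ell$ and non-negative costs on $U$, one can find in polynomial time a member of $\cF$ whose cost is at most $\frac m{m-1}$ times the minimum.
\end{lemma}
\begin{proof}
Sort $W$ by cost, and let $\beta_1\le\dots\le\beta_{mw}$ be the costs. Apply Lemma~\ref{l-decode} to $\varphi^{-1}(Y)$ for every prefix $Y$ of this order, and test $f(k)=y$ for each listed $k$. If a test succeeds, we know $\cF$ and can optimize exactly: a cheapest set filling a collection at level $\ell$ consists of the $t_\ell-s$ cheapest elements of each part and the $ms$ cheapest remaining elements of the union.

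Otherwise, return the prefix $X$ of length $mt_\ell$. This is optimal if $y$ has no preimage, so suppose $y=f(k)$. As $k$ was not listed,
\begin{equation}\label{e-bal}
\big||Y\cap P_a|-|Y|/m\big|<s\qquad\text{for all prefixes $Y$ and all $a\in H$.}
\end{equation}
Hence $X$ fills $\cP$ at level $\ell$, and it is clearly a cheapest set that does so. By~\eqref{e-bal}, the prefix of length $mi$ has fewer than $i+s$ elements of $P_a$, so the $(i+s)$-th cheapest element of $P_a$ costs at least $\beta_{mi}$, for $1\le i\le t_\ell$. A set that fills $\cP^-$ at level $\ell-1$ has at least $t_{\ell-1}-s=t_\ell+s$ elements in each $P_a$ with $a\ne0$. Its cost is therefore at least
\[
(m-1)\sum_{i=1}^{t_\ell}\beta_{mi}\ \ge\ \frac{m-1}m\sum_{r=1}^{mt_\ell}\beta_r,
\]
and the last sum is the cost of $X$.
\end{proof}

\subsection{Tokens, Levels and Feasible Sets}\label{s-tokens}

A \emph{box} is a pair of strings, called its first and second \emph{halves}. It is \emph{full}, with content $\mu$, if both halves are commitments to the same well-formed message $\mu$, and it is \emph{empty} otherwise. We reserve a message $\bot$, of the same length, that is not well-formed. The \emph{opening} of a half consists of its message and coins, and the opening of a full box consists of the openings of both halves. Openings are unique and can be checked in polynomial time.

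Identify $\{0,1\}^\lambda$ with the field $\FF:=\FF_{2^\lambda}$, and fix distinct non-zero $\omega_1,\dots,\omega_{2\lambda}\in\FF$. A \emph{description} consists of the following.
\begin{itemize}
\item \emph{Blocks} $0,1,\dots,K$, each made of $2\lambda$ boxes called \emph{slots}. A well-formed message for slot $i$ of block $b$ is a pair $(\sigma_{b,i},\tau_{b,i})\in\FF^2$.
\item For every \emph{level} $\ell\in[K]$, a \emph{card box}, whose well-formed messages are the cards, and a string $\rho_\ell$ as long as an opening of a card box.
\end{itemize}
If card box $\ell$ is full, $\cF_\ell$ denotes the family that its card defines at level $\ell$.

For each slot and each bit position of its opening, there are four token coordinates, two labelled $0$ and two labelled $1$. The \emph{token} of a full slot is the set that contains, in every position, both coordinates labelled with the corresponding bit of the opening. A set $Y$ of coordinates \emph{holds} a slot if the slot is full and $Y$ contains its token. A \emph{conflict} is a pair of coordinates of the same slot and position with different labels.

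Let $R$ be a set of $\lambda+1$ full slots of block $\ell-1$, and let $T$ be a set of $\lambda$ full slots of block $\ell$. Let $g$ be the polynomial of degree at most $\lambda$ with $g(\omega_i)=\sigma_{\ell-1,i}$ for $i\in R$. We say that $(R,T)$ \emph{unlocks level $\ell$} if card box $\ell$ is full and its opening is
\begin{equation}\label{e-unlock}
\rho_\ell\oplus G\Big(g(0)+\sum_{i\in T}\tau_{\ell,i}\Big).
\end{equation}
A set $Y$ \emph{reaches level $\ell$} if it holds all the slots of such a pair $(R,T)$, and at least $\lambda$ slots of every block $b>\ell$.

\begin{definition}\label{d-feas}
A set $Y$ of coordinates belongs to $\cS$ if it contains a conflict, or if it reaches some level $\ell$ and $Y\cap U\in\cF_\ell$.
\end{definition}

The set $\cS$ is non-empty and closed under taking supersets, and the number $n$ of coordinates is $\poly(\lambda)$.

\subsection{The Instances}

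We admit only descriptions in which at most two consecutive levels can be reached, and in which these levels fit together. A \emph{certificate of index} $j\in[K]$ contains:
\begin{itemize}
\item[(C1)] openings to $\bot$ of the second halves of all card boxes $\ell<j$, and of the second halves of $\lambda$ slots in every block $b>j$;
\item[(C2)] openings of the first halves of all slots of block $j-1$, to messages whose points $(\omega_i,\sigma_{j-1,i})$ lie on a polynomial of degree at most $\lambda$.
\end{itemize}
In addition, it contains one of the following two items, and is called \emph{terminal} or \emph{linked} accordingly.
\begin{itemize}
\item[(T)] Openings to $\bot$ of the second halves of $\lambda$ slots of block $j$.
\item[(L)] (Only for $j<K$.) Openings, to well-formed messages, of the first halves of all slots of block $j$, of the set $T$ of the $\lambda$ slots of block $j+1$ not named in (C1), and of card box $j$; and two strings $k,k'$. The requirements are as follows. The points $(\omega_i,\sigma_{j,i})$ lie on a polynomial $g$ of degree at most $\lambda$. The string~\eqref{e-unlock}, for $\ell=j+1$ and this $g$ and $T$, is the opening of card box $j+1$. The cards $(\varphi,D,y,e)$ and $(\varphi',D',y',e')$ so revealed at levels $j$ and $j+1$ satisfy
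\[
y=f(k),\qquad e=h(k),\qquad y'=f(k'),\qquad e'\ne h(k'),
\]
and the collection $\cP$ of the first card equals the collection $\cP^-$ of the second.
\end{itemize}
Certificates have polynomial length and can be checked in polynomial time.

Under (A1) alone, an instance of $\Pi$ is a description that has a certificate. Under (A1) and (A2), an instance is a description together with an accepted witness-indistinguishable proof that it has a certificate. In both cases we pad the instances with parameter $\lambda$ to a common length, which is at least $n$ and polynomial in $\lambda$. This gives Theorem~\ref{t-main}(iii). We treat the two versions together; for the first one, ignore all mention of the attached proof.

\section{An Approximation Scheme}

\begin{theorem}\label{t-ptas}
For every integer $0\le M\le\lambda$, one can find a solution of cost at most $\max\big\{1+\frac1{M+1},\frac m{m-1}\big\}\cdot\OPT_I(c)$ in time $(2\lambda)^M$ times a polynomial in the input length.
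\end{theorem}
\begin{proof}
Fix a certificate for $I$, of index $j$. It is used only in the analysis.

\begin{claim}\label{c-struct}
Suppose that $Y$ reaches level $\ell$.
\begin{itemize}
\item[(a)] Whether a pair $(R,T)$ unlocks level $\ell$ does not depend on $R$.
\item[(b)] If block $\ell$ has more than $\lambda$ full slots, then $\ell<K$, block $\ell+1$ has exactly $\lambda$ full slots, $\cF_\ell\subseteq\cF_{\ell+1}$, and every superset of $Y$ holding $\lambda+1$ slots of block $\ell$ reaches level $\ell+1$.
\end{itemize}
\end{claim}
\begin{proof}
By (C1), the card boxes below $j$ are empty, and the blocks after $j$ have at most $\lambda$ full slots each. With (T), the latter also holds for block $j$. So either $\ell=j$, or $\ell=j+1$ and the certificate is linked. The content of a full box is the message of its first half. Hence (a) follows from (C2) in the first case and from (L) in the second.

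In (b), we must have $\ell=j$ and a linked certificate. The set $Y$ holds $\lambda$ slots of block $j+1$, and these can only be the set $T$ in (L). Together with any $\lambda+1$ full slots of block $j$, they unlock level $j+1$. Finally, by (L), $\cF_j$ consists of the sets that fill, at level $j$, the collection $\cP^-$ of the second card. These sets belong to $\cF_{j+1}$ because $e'\ne h(k')$.
\end{proof}

\noindent{\bf Reading the tokens.}
In each position of each slot, \emph{prefer} the label of a cheapest one of the four coordinates. Call a slot \emph{readable} if it is full and the preferred labels spell its opening. This can be tested, and it reveals the content of the slot. The \emph{price} of a readable slot is the cost of its token. Order the readable slots of each block by price.

\medskip
\noindent{\bf The candidates.}
The first candidate is a cheapest conflict. Next, for every level $\ell$ for which enough readable slots exist, let $R$ be the first $\lambda+1$ readable slots of block $\ell-1$. Enumerate the at most $(2\lambda)^M$ sets $T$ of $\lambda$ readable slots of block $\ell$ that include the first $\lambda-M$. Whenever $(R,T)$ unlocks level $\ell$, we learn its card. We then form a candidate from the tokens of $R$ and $T$, the tokens of the first $\lambda$ readable slots of every later block, and the set given by Lemma~\ref{l-card}. All candidates are feasible, and we return the cheapest.

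\medskip
\noindent{\bf Analysis.}
Let $Y^*$ be optimal. We may assume that it is strictly cheaper than every conflict. In any position, the two coordinates with the non-preferred label together cost at least as much as some conflict. Therefore, every slot held by $Y^*$ is readable. Let $Y^*$ reach level $\ell$ through $(R^*,T^*)$, with $Y^*\cap U\in\cF_\ell$.

Suppose that $T^*$ includes the first $\lambda-M$ readable slots of block $\ell$. By Claim~\ref{c-struct}(a), it yields a candidate. The tokens of this candidate cost no more than those held by $Y^*$, and its part in $U$ costs at most $\frac m{m-1}$ times as much as $Y^*\cap U$.

Otherwise, some slot $i\notin T^*$ is among the first $\lambda-M$. At least $M+1$ slots of $T^*$ come after $i$, so the price of $i$ is at most $\frac1{M+1}$ times the total price of $T^*$. Let $Y'$ be $Y^*$ together with the token of $i$. By Claim~\ref{c-struct}(b), $Y'$ reaches level $\ell+1$ using all the full slots of block $\ell+1$, and $Y'\cap U\in\cF_{\ell+1}$. The previous paragraph thus applies to $Y'$ and $\ell+1$. The two losses concern disjoint sets of coordinates, so the ratio is their maximum.
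\end{proof}

Given $\epsilon>0$, take $M:=\lceil1/\epsilon\rceil$. If $\lambda>M$, the ratio is at most $1+\epsilon$. Otherwise, $|I|$ is bounded in terms of $\epsilon$ and we use exhaustive search. To decide whether $Y\in\cS$, run the algorithm with $M=0$, cost $0$ on $Y$ and cost $1$ elsewhere, and check whether the output has cost $0$. This proves Theorem~\ref{t-main}(i).

\section{A Lower Bound for All Tractable Relaxations}

\subsection{Random Instances}

All choices below are uniform and independent, subject to the stated conditions. For every block $b$, choose a polynomial $g_b$ over $\FF$ of degree at most $\lambda$, elements $\tau_{b,1},\dots,\tau_{b,2\lambda}\in\FF$, and a $\lambda$-subset $T_b\subseteq[2\lambda]$. The slots in $T_b$ are \emph{primary} and the others are \emph{secondary}. To \emph{load} slot $i$ of block $b$ is to commit twice to $(g_b(\omega_i),\tau_{b,i})$. To \emph{install} a card at level $\ell$ is to commit to it twice, and to let $\rho_\ell$ be the bitwise sum of the opening and $G(\kappa_\ell)$, where
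\[
\kappa_\ell:=g_{\ell-1}(0)+\sum_{i\in T_\ell}\tau_{\ell,i}.
\]
Every other box consists of two commitments to $\bot$, and every other $\rho_\ell$ is uniform.

A \emph{random frame} for level $\ell$ is a tuple $(Z_\ell,D_\ell,\varphi_\ell,k_\ell)$. Here $Z_\ell\subseteq U$ has size $\ell w$, $D_\ell\subseteq Z_\ell$ has size $w$, $\varphi_\ell:\Omega\to U\setminus Z_\ell$ is injective, and $k_\ell\in\{0,1\}^\lambda$. Together with a bit $e_\ell$, a frame gives the card $(\varphi_\ell,D_\ell,f(k_\ell),e_\ell)$, with window $W_\ell$. It also gives an objective $c^\ell$, which equals
\begin{itemize}
\item $0$ on $Z_\ell$, on the tokens of all slots of the blocks $b<\ell$, and on the tokens of the primary slots of the blocks $b\ge\ell$;
\item $1$ on $W_\ell$;
\item $2^{K-\ell+1}$ on all remaining coordinates.
\end{itemize}

\noindent{\bf The one-level distribution $\cN_\ell$}, for $1\le\ell\le K$. Load all slots of the blocks $b<\ell$ and the primary slots of the other blocks. Install at level $\ell$ the card of a random frame, with a uniform bit $e_\ell$. Attach a proof computed from the terminal certificate of index $\ell$. The outcome is the pair $(I,c^\ell)$.

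\medskip
\noindent{\bf The two-level distribution $\cD_j$}, for $1\le j<K$. Load all slots of the blocks $b\le j$ and the primary slots of the other blocks. Install at level $j$ the card of a random frame, with $e_j:=h(k_j)$, and let $P_a$, $a\in H$, be its parts. Choose $a_0\in H$, a $w$-subset $E$ of $U\setminus(Z_j\cup W_j)$, and $k_{j+1}\in\{0,1\}^\lambda$. Put
\[
Z_{j+1}:=Z_j\cup P_{a_0},\qquad D_{j+1}:=P_{a_0},\qquad e_{j+1}:=1-h(k_{j+1}).
\]
Choose $\varphi_{j+1}$ among the injections that map $\Omega_{k_{j+1},0}$ onto $E$ and $\Omega_{k_{j+1},a}$ onto $P_{a+a_0}$ for all $a\ne0$. Install the resulting card at level $j+1$. The description has a linked certificate of index $j$; attach a proof computed from it. This gives an instance $I$ with two objectives, $c^j$ and $c^{j+1}$.

For $a\in H$, let $c^{j,a}$ be obtained from $c^j$ by setting the entries on $P_a$ to $0$ and halving the entries equal to $2^{K-j+1}$. Comparing coordinates, and using $m/2\le m-1$, we get
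\begin{equation}\label{e-dom}
c^{j+1}\le c^{j,a_0}\qquad\text{and}\qquad\frac1m\sum_{a\in H}c^{j,a}\le\Big(1-\frac1m\Big)c^j .
\end{equation}
Moreover,
\begin{equation}\label{e-range}
1\le\OPT_I(c)\le mw\qquad\text{for every }c\in\{c^j,c^{j+1}\}\cup\{c^{j,a}:a\in H\}.
\end{equation}
Indeed, for $\ell\in\{j,j+1\}$, the zero-cost coordinates of $c^\ell$ together with $W_\ell$ form a feasible set, and $c^{j,a}\le c^j$. For the lower bound, note that the zero-cost coordinates of $c$ contain no conflict and meet at most one part $P_a$, whereas each member of $\cF_j\cup\cF_{j+1}$ meets at least $m-1$ of these parts.

\begin{lemma}\label{l-ind}
Sample from $\cD_j$, and let $a_1\in H$ be uniform and independent of the sample. Then
\[
\text{(a)}\quad(I,c^j)\approx\cN_j,\qquad\text{(b)}\quad(I,c^{j,a_0})\approx(I,c^{j,a_1}),\qquad\text{(c)}\quad(I,c^{j+1})\approx\cN_{j+1}.
\]
\end{lemma}
Since the distinguishers are non-uniform, $j$ may depend arbitrarily on $\lambda$. In particular, the advantage of any fixed polytime test is bounded by one negligible function for all $j$.

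\begin{proof}
We change the experiment in steps. A commitment is changed only when its coins are used nowhere else in the outcome, so that Fact~\ref{f-crypto}(ii) applies.

\medskip
\noindent{\bf Removing level $j+1$.} Consider the outcome $\big(I,c^j,(c^{j,a})_{a\in H},a_0\big)$.
\begin{enumerate}
\item Replace the second halves of the secondary slots of block $j$ by commitments to $\bot$. Their coins occur neither in these objectives nor in the linked certificate, which remains valid.
\item The description now also has a terminal certificate of index $j$. Compute the attached proof from that certificate instead. This change is indistinguishable by (A2).
\item Replace the first halves of the same slots by commitments to $\bot$.
\item Apart from $\kappa_{j+1}$, the experiment now uses $g_j$ only through its values at $\lambda$ non-zero points. These are independent of $g_j(0)$. So $\kappa_{j+1}$ is uniform and independent of all other data used, and by Fact~\ref{f-crypto}(iii) we may replace $\rho_{j+1}$ by a uniform string.
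\item Replace both halves of card box $j+1$ by commitments to $\bot$.
\end{enumerate}
At this point $a_0$ is independent of $\big(I,(c^{j,a})_{a\in H}\big)$. The two pairs in (b) are thus identically distributed in the modified experiment, and (b) follows. The pair $(I,c^j)$ now depends on $k_j$ only through $f(k_j)$ and $e_j=h(k_j)$. By Fact~\ref{f-crypto}(i), we may replace $e_j$ by a uniform bit. The result is $\cN_j$, which proves (a).

\medskip
\noindent{\bf Removing level $j$.} Start again from $\cD_j$, now with the outcome $(I,c^{j+1})$.
\begin{enumerate}
\item All slots of block $j$ are loaded, and both $c^{j+1}$ and the linked certificate treat them alike. So $T_j$ is used only in $\kappa_j$. The maps $T\mapsto\sum_{i\in T}\tau_{j,i}$, indexed by $(\tau_{j,i})_i$, form a universal hash family with range $\FF$. By the leftover hash lemma~\cite{HILL99}, replacing $\kappa_j$ by an independent uniform element changes the distribution by at most $\big(2^\lambda/\binom{2\lambda}{\lambda}\big)^{1/2}=2^{-\Omega(\lambda)}$ in total variation. We may then replace $\rho_j$ by a uniform string, by Fact~\ref{f-crypto}(iii).
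\item Replace the second half of card box $j$ by a commitment to $\bot$. The linked certificate opens only the first half, so it remains valid.
\item The description now also has a terminal certificate of index $j+1$. Compute the attached proof from it.
\item Replace the first half of card box $j$ by a commitment to $\bot$.
\end{enumerate}
The only frame that still enters the outcome is $(Z_{j+1},D_{j+1},\varphi_{j+1},k_{j+1})$. Conditioned on $k_{j+1}$, the law of its first three components is invariant under all permutations of $U$, and these act transitively on the possible triples. Hence it is distributed as a random frame for level $j+1$. In particular, the triple is independent of $k_{j+1}$, which enters only through $f(k_{j+1})$ and $e_{j+1}=1-h(k_{j+1})$. Replacing $e_{j+1}$ by a uniform bit gives $\cN_{j+1}$.
\end{proof}

\subsection{Compounding the Loss}

\begin{theorem}\label{t-gap}
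For every tractable relaxation of $\Pi$ and every sufficiently large power of two $\lambda$, some instance with parameter $\lambda$ has integrality gap greater than $\exp(\lambda/4)$.
\end{theorem}
\begin{proof}
Suppose that, for infinitely many $\lambda$, the gap is at most $\exp(\lambda/4)$ on all instances with parameter $\lambda$. We consider only these $\lambda$. For the instances and objectives in~\eqref{e-range}, the number $\ln z_I(c)$ lies in the interval $J:=[-\lambda/4,\ \ln(mw)]$.

Define a statistic $\nu(I,c)$ as follows. Run the algorithm of Definition~\ref{d-tract} $O(\lambda)$ times with $\xi:=1/(100\lambda)$ and take the median. Move it to the nearest point of $[\exp(-\lambda/4),mw]$ and take the logarithm. Then $\nu$ is computable in polynomial time, up to negligible rounding, and always lies in $J$. Note that $2^{-n}\le\xi\exp(-\lambda/4)$. So, for the pairs in~\eqref{e-range}, the median is within a factor $1\pm2\xi$ of $z_I(c)$ except with probability $2^{-\lambda}$. Consequently, for large $\lambda$,
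\begin{equation}\label{e-est}
\big|\EE[\nu(I,c)\mid I,c]-\ln z_I(c)\big|\le3\xi .
\end{equation}
Since $J$ has length $O(\lambda)$, the expectations of $\nu$ under indistinguishable distributions differ negligibly. Let $u_\ell$ be the expectation of $\nu$ under $\cN_\ell$.

\begin{claim}\label{c-step}
For large $\lambda$ and all $1\le j<K$, we have $u_{j+1}\le u_j-\frac1{2\lambda}$.
\end{claim}
\begin{proof}
Sample from $\cD_j$, and let $a_1$ be as in Lemma~\ref{l-ind}. By~\eqref{e-dom}, the monotonicity, homogeneity and concavity of $z_I$, and the concavity of the logarithm,
\[
\ln z_I(c^{j+1})\le\ln z_I(c^{j,a_0}),\qquad
\frac1m\sum_{a\in H}\ln z_I(c^{j,a})\le\ln z_I\Big(\frac1m\sum_{a\in H}c^{j,a}\Big)\le\ln z_I(c^j)-\frac1m .
\]
Taking expectations and using~\eqref{e-est}, we obtain
\[
\EE\,\nu(I,c^{j+1})\le\EE\,\nu(I,c^{j,a_0})+6\xi,\qquad
\EE\,\nu(I,c^{j,a_1})\le\EE\,\nu(I,c^j)-\frac1m+6\xi .
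\]
By Lemma~\ref{l-ind}, up to negligible errors, the first of these four expectations is $u_{j+1}$, the second equals the third, and the fourth is $u_j$. Hence $u_{j+1}\le u_j-1/m+12\xi+\lambda^{-\omega(1)}$, and the claim follows as $m=\lambda$.
\end{proof}

Summing Claim~\ref{c-step} over $j$ gives $u_1-u_K\ge(\lambda^2-1)/(2\lambda)$. But $u_1$ and $u_K$ lie in $J$, which has length $\lambda/4+O(\log\lambda)$. This is a contradiction for large $\lambda$.
\end{proof}

Since $|I|=\poly(\lambda)$, Theorem~\ref{t-gap} implies Theorem~\ref{t-main}(ii), and the proof of Theorem~\ref{t-main} is complete.

\begin{remark}
As in~\cite{CV02,E19,LS11}, the set $\cQ$ depends on the instance but not on the objective. Without this requirement the question is trivial: if $\cA$ is an $\alpha$-approximation algorithm, then $\{x\ge0:c^Tx\ge c^T\cA(c)/\alpha\}$ has gap at most $\alpha$ for the single objective $c$. Enumerating polynomially many tractable sets whose union contains $\cS$ does not evade Theorem~\ref{t-gap}, because the union is itself a tractable relaxation.
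\end{remark}

\section{Robust Reductions without a Relaxation}\label{s-sim}

We finally show that a reduction can be run even when the relaxation it asks for is unavailable. The proof runs the ellipsoid method with an approximation algorithm in place of a separation routine, as in~\cite{CV02,JMS03,CDW13}. We add only the bookkeeping that keeps successive answers consistent.

\begin{proposition}\label{p-sim}
Let $\cA$ be an $\alpha$-approximation algorithm for minimizing non-negative linear objectives over $\cS\subseteq\{0,1\}^n$. Consider any adaptive sequence of $N$ separation queries $x$ and verifier queries $(c,x)$, where $\alpha$ and each query have encoding length at most $L$. Using $\cA$, one can answer the queries in time $\poly(n,N,L)$, so that all answers are correct for some polyhedral relaxation $\cQ$ with $\alpha\cQ\subseteq\operatorname{conv}(\cS)+\RR_+^n$.
\end{proposition}
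\begin{proof}
We maintain the set $\cX$ of accepted points, a set $\cY\subseteq\cS$, and the list of inequalities returned so far. The invariants are that each of these inequalities has non-negative coefficients and is valid for $\cS\cup\cX$, and that $\alpha x$ dominates a convex combination of $\cY$ for every $x\in\cX$.

Consider a separation query $x$. If $x$ violates non-negativity or an earlier inequality, return that inequality. Otherwise, apply the ellipsoid method~\cite{GLS93} to the following system in the unknown $c$:
\[
c\ge0,\qquad c^Tx\le1-\delta,\qquad c^Tx'\ge1\quad(x'\in\cX),\qquad c^Ty\ge\alpha\quad(y\in\cS).
\]
Here $\delta=2^{-\poly(n,L)}$ is so small that the minimum of $c^Tx$, subject to $c\ge0$ and any subset of the last two groups of constraints, never lies strictly between $1-\delta$ and $1$. When a trial point $c$ satisfies the first three groups, compute $y=\cA(c)$. If $c^Ty\ge\alpha$, then every point of $\cS\cup\cX$ has cost at least $1$ under $c$, and we return this inequality. If $c^Ty<\alpha$, add $y$ to $\cY$ and report its constraint as violated.

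If the method ends without returning an inequality, then the system is already infeasible with $\cY$ in place of $\cS$. By the choice of $\delta$ and LP duality, $x$ dominates a convex combination of $\cX\cup\frac1\alpha\cY$. We accept $x$ and add it to $\cX$, which preserves the invariants.

For a verifier query $(c,x)$, first treat $x$ as a separation query. If it is accepted, the cheapest member of $\cY$ costs at most $\alpha\,c^Tx$, and we return it. If it is rejected, any answer will do. All answers are correct for $\cQ:=\operatorname{conv}(\cS\cup\cX)+\RR_+^n$, with the final set $\cX$.
\end{proof}

Consider a reduction that works for every relaxation, and accesses it only through separation and verifier queries of polynomially bounded length. Then it keeps its guarantee with respect to the integral optimum when it is given just an $\alpha$-approximation algorithm. For binary problems, this applies to the reductions in~\cite{E19} that assume a general verifier, once their convex programs are solved to the required accuracy by the ellipsoid method. The set $\cQ$ in Proposition~\ref{p-sim} depends on the queries, and by Theorem~\ref{t-main} this dependence cannot in general be removed without an exponential loss.

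\end{document}
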